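\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\etab}{\bm{\eta}}
\newcommand{\hetab}{\hat{\bm{\eta}}}

\title{Product Rankings Robust to Fake Users:\\ A Simpler and Sharper Regret Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that learns its product ranking from clicks can be misled by fake users. Golrezaei, Manshadi, Schneider, and Sekar designed an algorithm, FORC, that withstands an unknown number $F$ of such users. For $n$ products and $T$ rounds, they bounded its regret by $O\big((n^2F+\log T)\log(nT)\,H\big)$, where $H$ is the sum of the inverse gaps between click probabilities. We give a short, self-contained proof of this theorem for the same algorithm with the same parameters. The original argument follows each product through a sequence of random times by induction. We replace it with one deterministic inequality that compares two rankings within a single round, followed by a count of how often each product is examined. The proof also yields the stronger bound $O\big((F+\log T\,\log(nT))\,H\big)$, in which the cost of fake users does not grow with the horizon.

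\medskip\noindent\emph{Key words:} product ranking, fake users, cascade model, regret analysis
\end{abstract}

\section{Introduction}

Shoppers seldom look far down a list, so a seller has much to gain by buying clicks that move its product up. The platform cannot tell these clicks from genuine ones, and it usually does not know how many there are. \citet{GMSS} showed that a good ranking can be learned nonetheless. Their algorithm, \emph{Fake-Oblivious Ranking with Cross-Learning} (FORC), runs several learning levels at different frequencies and lets them share information. Their main theorem states that, with $n$ products, $T$ customers, and at most $F$ fake users, the regret of FORC satisfies\footnote{This is Theorem 3 of \citet{GMSS}. Our comparisons and statement numbers refer to the September 2020 arXiv version.}
\begin{equation}\label{eq:old}
\reg_T=O\Big(\big(n^2F+\log T\big)\log(nT)\,H\Big),
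\qquad H\triangleq\sum_{1\le j<i\le n}\frac1{\Delta_{j,i}},
\end{equation}
where $\Delta_{j,i}$ is the gap between the click probabilities of products $j$ and $i$.

The difficulty lies in the frequently sampled levels, whose estimates the fake users can distort. For each product and position, the original proof introduces two random ``milestone'' times. It then runs an induction with two hypotheses on the order in which pairwise comparisons are settled, and it moves expectations back and forth between different conditioning events. This leads to our question: \emph{can the regret of FORC be bounded one round at a time, without tracking when anything is learned?}

\smallskip
\noindent\textbf{Summary of Contributions.} We show that it can.
\begin{enumerate}[leftmargin=*]
\item We prove \eqref{eq:old} without milestones, induction over positions, or conditioning on a good event. A single inequality (Lemma~\ref{lem:round}) covers reliable and unreliable levels alike. Beyond elementary probability, we use only Hoeffding's inequality.
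\item The same proof gives $\reg_T=O\big((F+\log T\,\log(nT))H\big)$; see Theorem~\ref{thm:main}. The coefficient of $F$ is smaller than in \eqref{eq:old} by a factor of $n^2\log(nT)$.
\end{enumerate}

\noindent\textbf{Comparing Two Rankings.} Suppose that the displayed ranking $\pi$ has product $i$ in position $j$, and let $\rho$ be the ranking that a reliable level would have displayed in the same round. Take the first product $s$ in $\rho$ that does not precede $i$ in $\pi$. This product is at least as visible in $\rho$ as $i$ is in $\pi$. We split the gap between products $j$ and $i$ at $s$. Each of the two pieces can be positive only if $i$ or $s$ is still short of feedback. The loss is therefore paid for by examinations of under-sampled products, and the number of those is bounded.

\smallskip
Section~\ref{sec:related} discusses earlier work, including the ideas that we borrow. Section~\ref{sec:model} sets up the model, Section~\ref{sec:forc} presents the algorithm and its analysis, and Section~\ref{sec:conclude} concludes. Three routine lemmas are proved in Appendix~\ref{app:proofs}.

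\section{Related Work}\label{sec:related}

\textit{Ranking with Fake Users.} The model and the algorithm are due to \citet{GMSS}, and theirs is the only earlier proof of \eqref{eq:old} that we know. We reuse, and prove again, several of their ingredients:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item the position-by-position bound on the loss (their Lemma 1);
\item the basic properties of the graphs, and the argument based on the best unplaced product (their Lemmas 3 and 4);
\item the use of Hoeffding's inequality on two sequences of samples (in the proof of their Lemma 6).
\end{itemize}
Our product $s$ also has a precursor in the proof of their Lemma 10. There, one takes the top-ranked product outside the chronologically first $j-1$ out-neighbors of $i$, and distinguishes cases according to whether its gap to $i$ reaches $\Delta_{j,i}/2$. We read the excluded set directly from the displayed ranking, which removes the chronology and the induction. We also charge each piece of the gap to its own pair of products, which removes the case distinction.

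\textit{Learning under Corruption.} Geometrically subsampled levels come from \citet{LMP}, as does the plan of charging the unreliable levels to the first reliable one. Like \citet{GMSS}, they place that level near $\log_2F$. We place it lower, where its expected share of the fake users is comparable to the slack in its confidence intervals. A similar balance appears in the model selection method of \citet{WDZ}. For multi-armed bandits, \citet{GKT} obtained an additive dependence on the corruption with a different algorithm.

\textit{Cascading Bandits.} The cascade model goes back to \citet{CZTR}. Weighting losses by examination probabilities and then counting examinations is a standard technique \citep{KSWA,WC}, and Lemma~\ref{lem:count} is an instance of it. Ranking by a graph of pairwise comparisons appears in \citet{LKLS}. More recently, \citet{XCWL} and \citet{GSLWH} proposed other algorithms for corrupted cascading bandits, and the latter report a bound that is additive in the corruption. In both papers the reward depends only on which items are listed, so their guarantees do not cover the position-dependent exits considered here.

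\section{Model}\label{sec:model}

There are $n\ge2$ products with unknown click probabilities $\mu_1>\dots>\mu_n$, so a smaller index means a better product. We write $\Delta_{a,b}=\mu_a-\mu_b$. A ranking $\pi$ puts product $\pi(j)$ in position $j$, and $\pi^\star$ is the ranking with $\pi^\star(j)=j$.

\textbf{Real Customers.} A real customer scans the ranking from the top. On examining product $a$ in position $k$, she clicks and stops with probability $\mu_a$. If she does not click, she leaves with probability $q_k$ and otherwise moves on. All of these choices are independent. Thus she examines product $a$ with probability
\[
V_a(\pi)=\prod_{k<\pi^{-1}(a)}(1-q_k)(1-\mu_{\pi(k)}),
\]
and she clicks on some product with probability $R(\pi)=\sum_aV_a(\pi)\mu_a$.

Let $\loss(\pi)=R(\pi^\star)-R(\pi)\le1$. The first $j-1$ positions of $\pi^\star$ hold the $j-1$ largest click probabilities, so $V_j(\pi^\star)\le V_{\pi(j)}(\pi)$ for every $\pi$. Consequently,
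\begin{equation}\label{eq:loss}
\loss(\pi)\le\sum_{j=1}^nV_{\pi(j)}(\pi)\,\big(\mu_j-\mu_{\pi(j)}\big).
\end{equation}

\textbf{Fake Users.} There are $T\ge2$ rounds. At the start of round $t$, an adversary who knows the past decides whether the customer is fake ($f_t=1$) or real ($f_t=0$), subject to $\sum_tf_t\le F$. The platform then draws and displays a ranking. A fake user stops at a position of the adversary's choice, with or without clicking there. The platform sees the stopping position and the click, and it regards every product up to that position as examined. It is told neither $f_t$ nor the \emph{fakeness budget} $F$.

\textbf{Regret.} Only real clicks are rewarded. For a given adversary, the regret is the expected reward from always displaying $\pi^\star$ minus the expected reward of the algorithm. We write $\reg_T$ for its supremum over adversaries.

\section{Unknown Fakeness Budget: Analysis of the FORC Algorithm}\label{sec:forc}

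We first recall the algorithm. It has $L=\log_2T$ levels, where $L$ may be rounded in either direction. Level $\ell\ge2$ has probability $p_\ell=2^{-\ell}$, and level one has the remaining probability $p_1\ge1/2$. The confidence intervals are defined through
\[
\delta=\frac1{n^3T},\qquad
\Lambda=\log\frac{4nT}{\delta},\qquad
B=\log\frac{2L}{\delta}+4,\qquad
w(x)=\sqrt{\frac{3\Lambda}{2x}}+\frac Bx .
\]

\textbf{Counts and Estimates.} Let $\eta_a^{(\ell)}$ be the number of rounds so far in which level $\ell$ was drawn and product $a$ was examined. Level $h$ gives an observation made at level $\ell$ the weight $\omega_h(\ell)$, which equals $2^{-h}$ if $\ell<h$, equals $1$ if $\ell=h$, and equals $0$ if $\ell>h$. The observations of product $a$ then have total weight
\begin{equation}\label{eq:hat}
\hat\eta^{(h)}_a=\eta_a^{(h)}+2^{-h}\sum_{\ell<h}\eta_a^{(\ell)},
\end{equation}
and $\hat r_a^{(h)}$ is the weighted average of their click indicators.\footnote{One running-average update in the original pseudocode has the denominator $\eta+1$ in place of $\eta$. We read this as a misprint, since the analysis there also works with exact averages.} Bold symbols denote vectors indexed by products.

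\textbf{One Round of FORC.} Each level $\ell$ keeps a directed graph $G^{(\ell)}$ on the products, initially without edges. An edge $(a,b)$ records the belief that $b$ is better than $a$. A graph \emph{survives} until it is eliminated. Round $t$ has four steps.
\begin{enumerate}[leftmargin=*]
\item Draw a level $\ell_t$ from $(p_\ell)$, independently of the past and of $f_t$. Let $G$ be the surviving graph $G^{(g)}$ with the smallest $g\ge\ell_t$.
\item Fill the positions from the top. An unplaced product is \emph{eligible} if it has no edge in $G$ to an unplaced product. The next position goes to an eligible product $a$ with the smallest $\eta_a^{(\ell_t)}$, with ties broken by any fixed rule. (If Step 1 finds no graph, use any fixed ranking.) Display the ranking, and update the counts and estimates.
\item For each surviving $G^{(h)}$ and each pair $a,b$ with $\hat\eta^{(h)}_a,\hat\eta^{(h)}_b>0$, test whether
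\begin{equation}\label{eq:test}
\hat r_a^{(h)}+w\big(\hat\eta_a^{(h)}\big)<\hat r_b^{(h)}-w\big(\hat\eta_b^{(h)}\big).
\end{equation}
If so, add the edge $(a,b)$ to every surviving $G^{(g)}$ with $g\le h$.
\item If some $G^{(h)}$ has a cycle, eliminate every $G^{(g)}$ with $g\le h$.
\end{enumerate}

We write $\pi_t^{(\ell)}$ for the ranking that would be displayed if $\ell_t=\ell$. All $L$ of these rankings are determined before $\ell_t$ is drawn. A subscript $t$ on a count refers to its value at the start of round $t$, and we drop the subscript when the round is fixed.

\begin{theorem}[Regret of FORC with an Unknown Budget]\label{thm:main}
For every fakeness budget $F\ge0$, the regret of FORC satisfies
\[
\reg_T=O\bigg(\big(F+\log T\,\log(nT)\big)\sum_{1\le j<i\le n}\frac1{\Delta_{j,i}}\bigg),
\]
where the implied constant is absolute. In particular, \eqref{eq:old} holds.
\end{theorem}

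\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an adversary. We identify the reliable levels (Lemma~\ref{lem:conc}), bound the loss of one round (Lemma~\ref{lem:round}), and sum over rounds (Lemma~\ref{lem:count}).

Since $\Lambda=\log(4n^4T^2)$ and $1\le L\le T$, we have $4\le\Lambda\le4\log(nT)$ and $\Lambda/2\le B\le2\Lambda$. Also, $H\ge1$. Let $m$ be the smallest positive integer with $2^m\ge13F/B$. Then
\begin{equation}\label{eq:m}
2^m\le2+26F/B\le2+52F/\Lambda .
\end{equation}
If $m>L$, then $\reg_T\le T\le2^{L+1}<26F/B\le7F$, and we are done. We therefore assume $m\le L$.

Call a round \emph{clean} if, at the end of every earlier round,
\begin{equation}\label{eq:acc}
\big|\hat r_a^{(h)}-\mu_a\big|\le w\big(\hat\eta_a^{(h)}\big)
\qquad\text{for all $h\ge m$ and all $a$ with $\hat\eta_a^{(h)}>0$.}
\end{equation}

\begin{lemma}[Reliability of the Levels $h\ge m$]\label{lem:conc}
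With probability at least $1-1/T$, all rounds are clean.
\end{lemma}

Next, we attach a charge to a product $a$ for as long as it has too little feedback to be separated from a product $b$. For $a\ne b$, let
\[
\gamma_{a,b}=\gamma_{b,a}=\big\lceil64\Lambda/\Delta_{a,b}^2\big\rceil,
\qquad
c_{a,b}(x)=|\Delta_{a,b}|\,\ind(x<\gamma_{a,b}),
\]
and let $c_{a,a}=0$. For a ranking $\pi$ and a vector $\bm x$ of counts, the expected charge on the products that a real customer examines is
\[
\Phi(\pi,\bm x)=\sum_{a,b}V_a(\pi)\,c_{a,b}(x_a).
\]
This quantity is nonnegative and nonincreasing in each $x_a$. The following lemma is the main step, and we prove it in Section~\ref{sec:round}.

\begin{lemma}[Loss in a Single Round]\label{lem:round}
At the start of a clean round, for all levels $h\ge m$ and $\ell\le h$,
\[
\loss\big(\pi^{(\ell)}\big)\le\Phi\big(\pi^{(\ell)},\hetab^{(h)}\big)+2\,\Phi\big(\pi^{(h)},\etab^{(h)}\big).
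\]
\end{lemma}

The charges eventually stop, because each examination increases a count. To state this, let $\etab^S=\sum_{\ell\in S}\etab^{(\ell)}$ for a set $S$ of levels, and let
\[
\Gamma=\sum_{a}\sum_{b\ne a}|\Delta_{a,b}|\,\gamma_{a,b}\le130\,\Lambda H .
\]

\begin{lemma}[Total Charge]\label{lem:count}
For every set $S$ of levels and every positive integer $\kappa$,
\[
\E\bigg[\sum_{t=1}^T(1-f_t)\sum_{\ell\in S}p_\ell\,\Phi\big(\pi_t^{(\ell)},\etab_t^S/\kappa\big)\bigg]\le\kappa\,\Gamma .
\]
\end{lemma}

We now combine the three lemmas. Always displaying $\pi^\star$ earns at most $TR(\pi^\star)$ in expectation, and at most $F$ rounds of FORC are fake. Hence the regret is at most
\[
F+\E\bigg[\sum_{t=1}^T(1-f_t)\sum_{\ell=1}^Lp_\ell\,\loss\big(\pi_t^{(\ell)}\big)\bigg].
\]
By Lemma~\ref{lem:conc}, the rounds that are not clean contribute at most $1$ to this expectation.

In a clean round, apply Lemma~\ref{lem:round} to each level $\ell$ with $h=\max(\ell,m)$. Put $S=\{1,\dots,m-1\}$. By \eqref{eq:hat}, we have $\hetab^{(\ell)}\ge\etab^{(\ell)}$ and $\hetab^{(m)}\ge\etab^S/2^m$, so
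\[
\sum_{\ell=1}^Lp_\ell\,\loss\big(\pi^{(\ell)}\big)
\le3\sum_{\ell\ge m}p_\ell\,\Phi\big(\pi^{(\ell)},\etab^{(\ell)}\big)
+\sum_{\ell\in S}p_\ell\,\Phi\big(\pi^{(\ell)},\etab^S/2^m\big)
+2\,\Phi\big(\pi^{(m)},\etab^{(m)}\big).
\]
The right side is always nonnegative, so we may sum it over all real rounds, clean or not. We apply Lemma~\ref{lem:count} to the first and third terms with a single level and $\kappa=1$, and to the second term with $\kappa=2^m$. The three expected totals are at most $3L\Gamma$, $2^m\Gamma$, and $2\Gamma/p_m\le2\cdot2^m\Gamma$. Together with \eqref{eq:m}, this gives
\[
\reg_T\le F+1+3(L+2^m)\Gamma\le F+1+390\big((L+2)\Lambda+52F\big)H,
\]
which is the claimed bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}\label{sec:round}

We need three direct consequences of the rules of the algorithm.

\begin{lemma}[Graphs in a Clean Round]\label{lem:graph}
At the start of a clean round, the following hold for every $h\ge m$.
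\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The graph $G^{(h)}$ survives, and each of its edges points to a better product.
\item If $b<a$ and $(a,b)\notin G^{(h)}$, then $\min\big(\hat\eta_a^{(h)},\hat\eta_b^{(h)}\big)<\gamma_{a,b}$.
\item If $(a,b)\in G^{(h)}$, then $b$ precedes $a$ in $\pi^{(\ell)}$ for every $\ell\le h$.
\end{enumerate}
\end{lemma}

Write $\pi=\pi^{(\ell)}$ and $\rho=\pi^{(h)}$, and omit the superscript $(h)$ from $G$, $\eta$, and $\hat\eta$. By (a), the ranking $\rho$ is built from $G$ and $\etab$.

Fix a position $j$, let $i=\pi(j)$, and let
\[
s=\text{the first product in $\rho$ that is not in }\{\pi(1),\dots,\pi(j-1)\}.
\]
Every product that precedes $s$ in $\rho$ also precedes $i$ in $\pi$. Thus $s$ occupies one of the first $j$ positions of $\rho$, and every factor of $V_s(\rho)$ is also a factor of $V_i(\pi)$. It follows that
\begin{equation}\label{eq:vis}
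V_i(\pi)\le V_s(\rho).
\end{equation}
We split $\mu_j-\mu_i=(\mu_s-\mu_i)+(\mu_j-\mu_s)$ and bound the two pieces.

\textbf{From $i$ to $s$.} We claim that
\begin{equation}\label{eq:first}
\mu_s-\mu_i\le c_{i,s}(\hat\eta_i)+c_{s,i}(\eta_s).
\end{equation}
We may assume $s<i$, since otherwise the left side is not positive. The product $s$ does not precede $i$ in $\pi$, so $(i,s)\notin G$ by (c). By (b), either $\hat\eta_i<\gamma_{i,s}$ or $\eta_s\le\hat\eta_s<\gamma_{s,i}$. In both cases, one term on the right of \eqref{eq:first} equals the left side.

\textbf{From $s$ to $j$.} We claim that
\begin{equation}\label{eq:second}
\mu_j-\mu_s\le c_{s,j}(\eta_s).
\end{equation}
Here we may assume $j<s$. Consider the moment at which $s$ is selected in the construction of $\rho$, and let $u$ be the best unplaced product. At most $j-1$ products have been placed, so $u\le j<s$. By (a), the product $u$ is eligible, and therefore $\eta_s\le\eta_u$. Since $s$ is eligible as well, $(s,u)\notin G$. Now (b) gives
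\[
\eta_s\le\min(\hat\eta_s,\hat\eta_u)<\gamma_{s,u}\le\gamma_{s,j},
\]
where the last step uses $\mu_u\ge\mu_j>\mu_s$. This proves \eqref{eq:second}.

\textbf{Summing over Positions.} Inequalities \eqref{eq:vis}, \eqref{eq:first}, and \eqref{eq:second} yield
\[
V_i(\pi)(\mu_j-\mu_i)\le V_i(\pi)\,c_{i,s}(\hat\eta_i)+V_s(\rho)\,c_{s,i}(\eta_s)+V_s(\rho)\,c_{s,j}(\eta_s).
\]
Different positions $j$ hold different products $i$. So, as $j$ varies, none of the three terms repeats its ordered pair of subscripts, even if $s$ repeats. The first term therefore sums to at most $\Phi(\pi,\hetab)$, and each of the other two sums to at most $\Phi(\rho,\etab)$. By \eqref{eq:loss}, the left side sums to at least $\loss(\pi)$. \qed

\section{Concluding Remarks}\label{sec:conclude}

The proof never asks what the unreliable levels believe. It uses only two facts about them: their rankings respect the graph of level $m$, and their feedback enters the counts of level $m$. These are exactly the two directions of cross-learning that \citet{GMSS} built into FORC.

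The two improvements over \eqref{eq:old} have separate sources. The factor $n^2$ disappears because Lemma~\ref{lem:round} charges each pair of products a bounded number of times per round. The factor $\log(nT)$ disappears because the confidence intervals already absorb $B=\Theta(\log(nT))$ fake observations, so a level sampled with probability of order $B/F$ is reliable. We have not optimized the constants, and we do not claim that the remaining dependence on $H$ and $T$ is the best possible.

\appendix

\section{Remaining Proofs for Section~\ref{sec:forc}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:conc}}

Fix $h\ge m$ and a product $a$. At any time,
\[
\hat\eta_a^{(h)}\big(\hat r_a^{(h)}-\mu_a\big)=\sum_t\omega_h(\ell_t)\big(\ind(\text{$a$ is clicked in round $t$})-\mu_a\big),
\]
where the sum runs over the rounds so far in which $a$ was examined. For \eqref{eq:acc}, it suffices that the fake rounds contribute at most $B$ in absolute value, and the real rounds at most $\big(\tfrac32\Lambda\hat\eta_a^{(h)}\big)^{1/2}$.

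\textbf{Fake Rounds.} For all products and all times, their contribution is at most $Z=\sum_{t=1}^Tf_t\,\omega_h(\ell_t)$ in absolute value. We have $\E[\omega_h(\ell_t)]\le2^{1-h}$, and $e^{2x}\le1+\frac{13}2x$ on $[0,1]$ by convexity. Hence $\E[e^{2\omega_h(\ell_t)}]\le\exp(13\cdot2^{-h})$. Because $\ell_t$ is independent of the past and of $f_t$, the process
\[
\exp\Big(\sum_{\tau\le t}f_\tau\big(2\omega_h(\ell_\tau)-13\cdot2^{-h}\big)\Big)
\]
is a supermartingale that starts at $1$. Since $\sum_tf_t\le F$ and $h\ge m$, we get $\E[e^{2Z}]\le\exp(13F2^{-h})\le e^B$. Markov's inequality gives $\P(Z>B)\le e^{-B}$.

\textbf{Real Rounds.} Draw two independent i.i.d.\ Bernoulli$(\mu_a)$ sequences $(X_k)$ and $(Y_k)$ in advance. When a real customer examines $a$, let her click be the next unused $X_k$ if the level is $h$, and the next unused $Y_k$ if the level is below $h$. This does not change the law of the process. At any time, the real rounds contribute
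\[
W_{x,y}=\sum_{k\le x}(X_k-\mu_a)+2^{-h}\sum_{k\le y}(Y_k-\mu_a)
\]
for some $x,y\in\{0,\dots,T\}$ with $x+2^{-h}y\le\hat\eta_a^{(h)}$.

The inequality of \citet{Hoe} states that a sum of independent mean-zero variables, taking values in intervals of lengths $d_k$, exceeds $z>0$ in absolute value with probability at most $2\exp(-2z^2/\sum_kd_k^2)$. Here $\sum_kd_k^2\le x+2^{-h}y$. So, for each fixed pair $(x,y)$,
\[
\P\Big(|W_{x,y}|>\sqrt{\tfrac32\Lambda(x+2^{-h}y)}\Big)\le2e^{-3\Lambda}.
\]

A union bound over $h$, $a$, $x$, and $y$ shows that \eqref{eq:acc} ever fails with probability at most
\[
Le^{-B}+2nL(T+1)^2e^{-3\Lambda}\le\frac\delta2+8nT^3\Big(\frac{\delta}{4nT}\Big)^3\le\delta .
\]
Since $\delta\le1/T$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Fix $a\ne b$. Let $A_t$ be the event that round $t$ is real, $\ell_t\in S$, and $a$ is examined. Given the past and $f_t$, the count $\eta^S_{a,t}$ is determined and $A_t$ has probability $(1-f_t)\sum_{\ell\in S}p_\ell V_a(\pi_t^{(\ell)})$. The pair $(a,b)$ therefore contributes exactly
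\[
|\Delta_{a,b}|\;\E\bigg[\sum_{t=1}^T\ind(A_t)\,\ind\big(\eta^S_{a,t}<\kappa\gamma_{a,b}\big)\bigg]
\]
to the expectation in the lemma. The count $\eta_a^S$ starts at zero, never decreases, and grows by one whenever $A_t$ occurs. Hence the inner sum is at most $\kappa\gamma_{a,b}$. Summing over all pairs gives $\kappa\Gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:graph}}

(a) Every edge $(a,b)$ of $G^{(h)}$ passed the test \eqref{eq:test} in an earlier round, at a level that is at least $h\ge m$. By \eqref{eq:acc}, this forces $\mu_a<\mu_b$. Thus no graph at a level $m$ or above has had a cycle, and none of these graphs has been eliminated.

(b) Suppose that both counts are at least $\gamma_{a,b}$, and write $\Delta=\mu_b-\mu_a\in(0,1]$. Since $B\le2\Lambda$, the two widths $w_a=w(\hat\eta_a^{(h)})$ and $w_b=w(\hat\eta_b^{(h)})$ are at most $\sqrt{3/128}\,\Delta+\Delta^2/32<\Delta/4$. By \eqref{eq:acc},
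\[
\hat r_a^{(h)}+w_a\le\mu_a+2w_a<\mu_b-2w_b\le\hat r_b^{(h)}-w_b .
\]
The test \eqref{eq:test} therefore succeeded at the end of the previous round, and $(a,b)\in G^{(h)}$.

(c) Since $G^{(h)}$ survives, the ranking $\pi^{(\ell)}$ is built from a surviving graph $G^{(g)}$ with $\ell\le g\le h$. This graph is acyclic by Step 4, and it has received every edge of $G^{(h)}$ by Step 3. Hence $a$ is not eligible until $b$ has been placed. \qed

\end{document}
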